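# Efficiently Learning Adversarially Robust Halfspaces with Locally Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-independent learning of adversarially robust halfspaces when the label noise is arbitrary below a length scale $\rho$ and has average rate at most $\eta$ at that scale. The case $\rho=0$ is Massart noise, and the case $\rho\ge1$ is agnostic noise. For $\ell_p$-perturbations of radius $\gamma$ and any fixed $\varepsilon>0$, we attain robust risk $\eta+\varepsilon$ at radius $0.99\gamma$ in time $\mathsf{poly}(d,1/\gamma)$ whenever $\rho=O(\gamma)$. This covers noisy training data in which every point is also adversarially perturbed, and every distribution whose optimal robust classifier is a halfspace and is stable under reweighting. For statistical query algorithms, we show that $\rho=O(\gamma)$ is necessary when $p=\infty$, and that for every $p$ the degree of the polynomial must depend on $\varepsilon$.

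## 1 Introduction

A predictor is adversarially robust on an example if it stays correct under every small perturbation of the input. For a norm $\|\cdot\|$ and a distribution $\mathcal D$ over labeled examples, the robust risk at radius $r$ is
$$\mathrm R_r(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z:\ \|z-x\|\le r,\ h(z)\ne y\big].$$

Montasser, Goel, Diakonikolas and Srebro [MGDS20] asked which noise assumptions allow halfspaces to be learned robustly and efficiently. Given a target that is robust at $\ell_p$ radius $\gamma$ and random classification noise of rate $\eta$, their algorithm attains robust risk $\eta+\varepsilon$ at any fixed fraction of that radius in polynomial time. They left Massart noise and agnostic noise open.

These two models are far apart. Under Massart noise, the label of each point is wrong with probability at most $\eta$, and standard error $\eta+\varepsilon$ is attainable in polynomial time [DGT19]. Under agnostic noise only the overall rate is bounded, and known algorithms that approach this rate take time exponential in $1/\gamma$ [SSS11, DKM20].

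The Massart condition is fragile in the presence of an adversary who can move points. An arbitrarily small perturbation of the training data can put the mislabeled points where no correctly labeled point lies, which raises the noise rate there to $1$. What survives a perturbation of size $\rho$ is a bound on the *average* noise rate within clusters of radius $\rho$. A bound of the same kind holds, with $\rho=\gamma$, whenever a halfspace is stably optimal for the robust risk among all classifiers.

We ask whether such a bound suffices for efficient learning. The learner does not know the clusters, and the labels inside a cluster may be deterministic and adversarial. Averaging the labels of neighbors does not help, since a polynomial-size sample in high dimension need not contain two nearby points.

**Main Contributions.**

1. For every $\ell_p$ norm, noise at any scale $\rho=O(\gamma)$ can be tolerated in polynomial time, with robust risk $\eta+\varepsilon$ at any fixed fraction of the radius (Theorem 3.1). The labels near the target hyperplane may even be unrestricted, at the price of the mass of those points.
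2. As consequences, we obtain polynomial-time robust learning from adversarially perturbed noisy data (Corollary 3.2), and whenever the optimal robust classifier is a stable halfspace (Corollary 3.3).
3. For statistical query algorithms under $\ell_\infty$ perturbations, even robust risk $0.49$ requires superpolynomial complexity once $\rho/\gamma\to\infty$ (Theorem 4.1). For every $p$, the exponent must grow as $\varepsilon\to0$ (Theorem 4.2).

Our algorithm is improper, and its exponent is a very large constant. The appendix gives a fully polynomial algorithm for general norms whose excess risk is proportional to $\rho/\gamma$.

Massart learners work by reweighting examples, and every reweighting of the inputs preserves the Massart condition. A bound at scale $\rho$ is only preserved by weights whose logarithm changes slowly. Handling adversarial labels near the boundary calls for polynomials that approximate a threshold, and the usual ones grow too quickly to serve as such weights. We use polynomials that approximate a threshold while growing at an arbitrarily small exponential rate. Every point of a semidefinite relaxation of the set of halfspaces inherits this slow growth, which lets us run a reweighted gradient method on the relaxation.

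### 1.1 Related Work

Distribution-independent learning with Massart noise was initiated by [DGT19] and developed in [CKMY20, CKST24, DZ24]. These analyses use a pointwise noise bound. One term of our update is their Leaky-ReLU gradient with inverse-margin weights, in the form given in [CKST24]. Already at $\rho=0$, the bound $\eta$ cannot be replaced by the average noise rate for efficient statistical query algorithms [NT22].

In the agnostic setting, [DKM19, DKM20] give robust learners that also give up a fraction of the radius, with running times exponential in $1/\gamma^2$. The robust learners of [ZFG21, LV25, LMV26] assume log-concave or Gaussian inputs. Like [LMV26], we certify the range of a polynomial on a ball and then apply the random threshold of [KKMS08].

The connection between optimal robust classifiers and transport is due to [BCM19, PJ20], and Frank [Fra25] uses a Massart condition on the optimally attacked distribution to prove surrogate risk bounds. Perturbation of all training inputs is studied in [TFYHC21]. Our relaxation is the moment relaxation of [Las01]. Lemma 3.5 is a form of Bernstein's weighted approximation [Lub07], proved with a classical generating function (see also [BK25]).

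## 2 Problem Setup

Fix $p\in[1,\infty]$ with dual exponent $q$, and write $\|\cdot\|=\|\cdot\|_p$. Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1\}$ and $\mathcal Y=\{\pm1\}$. A halfspace is $h_w(x)=\operatorname{sign}\langle w,x\rangle$ with $\|w\|_q=1$, where the output $\operatorname{sign}(0)=0$ counts as an error. Thus $h_w$ is robustly correct on $(x,y)$ at radius $\gamma$ exactly when $y\langle w,x\rangle>\gamma$.

**Definition 2.1 (Locally Adversarial Noise).** A *$\rho$-cluster* is a distribution $\nu$ over $\mathcal X\times\mathcal Y$ together with a center $x_\nu\in\mathbb R^d$ such that $\|x-x_\nu\|\le\rho$ almost surely. A *$\rho$-decomposition* of $\mathcal D$ is a distribution $\Pi$ over $\rho$-clusters whose mixture is $\mathcal D$. Define
$$\mathrm{OPT}_{\gamma,\rho}(\mathcal D)=\inf_{w}\ \inf_{\Pi}\ \operatorname*{ess\,sup}_{\nu\sim\Pi}\ \mathrm R_\gamma(h_w;\nu).$$

The learner receives only i.i.d. examples from $\mathcal D$. Clusters may overlap, and there may be infinitely many. For example, an adversary may take data with margin $\gamma$, partition it into cells of radius $\rho$, and flip any $\eta$ fraction of each cell.

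The quantity $\mathrm{OPT}_{\gamma,\rho}$ is nonincreasing in $\rho$. A halfspace has risk at most $\eta<1/2$ on all clusters of some $0$-decomposition exactly when it has margin $\gamma$ and the noise is Massart with rate $\eta$. For $\rho\ge1$, $\mathcal D$ is itself a cluster, so $\mathrm{OPT}_{\gamma,\rho}$ is the agnostic optimum $\inf_w\mathrm R_\gamma(h_w;\mathcal D)$.

We solve convex programs with the Ellipsoid method [GLS88] and suppress its exponentially small rounding errors. We write $[s]_0^1=\min\{1,\max\{0,s\}\}$.

## 3 Locally Adversarial Noise

Our main result makes no assumption on the distribution.

**Theorem 3.1.** *Let $0\le r<\gamma\le1$, $\rho\ge0$, $\varepsilon,\delta\in(0,1/2)$, and $L=\frac{\gamma+\rho}{\gamma-r}$. There is an algorithm with running time*
$$(2d/\gamma)^{2^{O(L/\varepsilon^7)}}\cdot\mathsf{poly}(\log(1/\delta))$$
*that, for every $\mathcal D$, outputs with probability at least $1-\delta$ a classifier $\hat h$ with*
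$$\mathrm R_r(\hat h;\mathcal D)\le\mathrm{OPT}_{\gamma,\rho}(\mathcal D)+\varepsilon.$$
*More generally, fix a halfspace $w^*$, a number $\eta\ge0$ and a $\rho$-decomposition $\Pi$ such that $\mathrm R_\gamma(h_{w^*};\nu)\le\eta$ for almost every cluster with $|\langle w^*,x_\nu\rangle|>\gamma+\rho$. Then with probability at least $1-\delta$,*
$$\mathrm R_r(\hat h;\mathcal D)\le\mathbb E_{\nu\sim\Pi}\max\{\eta,\mathrm R_\gamma(h_{w^*};\nu)\}+\varepsilon.\tag{1}$$

The exponent depends on $\gamma$ only through $L$. In particular, $\gamma$ may be inverse polynomial in $d$.

Our first corollary lets the adversary attack the training data as well as the test data.

**Corollary 3.2.** *Suppose that $|\langle w^*,x\rangle|>\gamma$ almost surely under $\mathcal D$, and that the labels have random or Massart noise of rate $\eta<1/2$. Suppose each training example $(x,y)$ is replaced by $(z,y)$, where $z\in\mathcal X$ is an arbitrary randomized function of $(x,y)$ with $\|z-x\|\le\rho$. If $r+2\rho\le(1-c)\gamma$, then for fixed $c,\varepsilon>0$ one can attain $\mathrm R_r(\hat h;\mathcal D)\le\eta+\varepsilon$ in time $\mathsf{poly}(d,1/\gamma,\log(1/\delta))$.*

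*Proof.* Let $\mathcal D'$ be the law of $(z,y)$. Conditioning on $x$ decomposes $\mathcal D'$ into $\rho$-clusters on which $h_{w^*}$ has robust risk at most $\eta$ at radius $\gamma-\rho$. Apply Theorem 3.1 with radii $r+\rho<\gamma-\rho$, so that $L\le1/c$. Finally, $\mathrm R_r(\hat h;\mathcal D)\le\mathrm R_{r+\rho}(\hat h;\mathcal D')$. ∎

For the second corollary, let $\mathrm{Rob}(h)$ be the set of examples on which $h$ is robustly correct at radius $\gamma$. For $\eta\in(0,1/2)$, call $h^*$ *$\eta$-stable* if every Borel $h:\mathbb R^d\to\{-1,0,1\}$ satisfies
$$(1-\eta)\,\mathcal D\big(\mathrm{Rob}(h)\setminus\mathrm{Rob}(h^*)\big)\le\eta\,\mathcal D\big(\mathrm{Rob}(h^*)\setminus\mathrm{Rob}(h)\big).$$
Equivalently, $h^*$ minimizes the robust risk among all classifiers under every reweighting of $\mathcal D$ by factors in $[1,\frac{1-\eta}\eta]$. This is stability in the sense of [BL12]. At $\gamma=0$ it is the Massart condition, so the following is a robust counterpart of the theorem of [DGT19].

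**Corollary 3.3.** *If some halfspace $h_{w^*}$ is $\eta$-stable, then for fixed $c,\varepsilon>0$ one can attain $\mathrm R_{(1-c)\gamma}(\hat h;\mathcal D)\le\eta+\varepsilon$ in time $\mathsf{poly}(d,1/\gamma,\log(1/\delta))$.*

*Proof.* It suffices to show that $\mathrm{OPT}_{\gamma,\gamma}\le\eta$. We use Strassen's theorem [Str65] in the following form. Let $P,P'$ be finite measures on $\mathcal X$ with $P(A)\le P'(A^s)$ for all closed $A$, where $A^s$ is the closed $s$-neighborhood of $A$. Then some measure on pairs at distance at most $s$ has first marginal $P$ and second marginal at most $P'$.

Let $B_y$ and $G_y$ be the parts of $\mathcal D$ with label $y$ that lie outside and inside $\mathrm{Rob}(h_{w^*})$, respectively. Take a closed $A\subseteq\{x\in\mathcal X:y\langle w^*,x\rangle\le\gamma\}$. Let $h$ equal $y$ on $A^\gamma$ and $h_{w^*}$ elsewhere. This classifier gains all of $A\times\{y\}$, and it loses only examples with label $-y$ in $A^{2\gamma}$. Stability gives $\frac{1-\eta}\eta B_y(A)\le G_{-y}(A^{2\gamma})$.

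Strassen's theorem now couples $\frac{1-\eta}\eta B_y$ with a part of $G_{-y}$. Turn each coupled pair $(x,x')$ into a $\gamma$-cluster, centered at its midpoint, with mass $\eta$ on $(x,y)$ and mass $1-\eta$ on $(x',-y)$. These clusters have risk $\eta$ and exhaust $B_{1}$ and $B_{-1}$. The remaining mass splits into single examples of risk $0$. ∎

The proof of Theorem 3.1 uses the following guarantee for stochastic gradient ascent. It follows from the regret bound of [Zin03] and Azuma's inequality.

**Lemma 3.4.** *Let $\mathcal K$ be a compact convex set of Euclidean diameter at most $B$, and let $g(M,x,y)$ be a vector of Euclidean norm at most $B$ for all $M\in\mathcal K$ and all $(x,y)$. Fix $M^*\in\mathcal K$. Run projected ascent along $g$, with a suitable step size, on $O(B^4\log(1/\delta)/\varepsilon^2)$ fresh examples. With probability at least $1-\delta$, some iterate $M$ satisfies $\mathbb E_{\mathcal D}\langle g(M,x,y),M^*-M\rangle\le\varepsilon$.*

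The next three subsections construct the polynomials, the set $\mathcal K$, and the direction $g$.

### 3.1 A slowly growing polynomial can approximate a threshold

**Lemma 3.5.** *For $\varepsilon,\lambda,\Delta\in(0,1/2]$ there are $k\le2^{O(1/(\varepsilon\lambda\Delta))}$, polynomials $N,Q$ of degree at most $2k$, and a polynomial $S$ of degree $2k+1$, such that on all of $\mathbb R$:*

*(a) $N$ is even, $S$ is odd, $S'=\lambda N$, $|N'|\le\lambda N$, and $1\le N\le1+|S|$;*

*(b) $Q'\ge0$, $Q(t)+Q(-t)=1$, and $\mathbb 1\{t\ge\Delta\}-\varepsilon N(t)\le Q(t)\le1+\varepsilon N(t)$.*

*Proof.* Let $N$ and $S$ be the Taylor polynomials of $\cosh\lambda t$ and $\sinh\lambda t$ of degrees $2k$ and $2k+1$. The polynomials $N\pm N'/\lambda$ are even-degree Taylor polynomials of $e^{\pm\lambda t}$, so they are positive. Integrating $|N'|\le S'$ gives $N\le1+|S|$. This proves (a) for every $k$.

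For (b), put $F=1/(\varepsilon\Delta)$ and
$$K(t)=\frac1{\sqrt{\pi F}}\int_0^F\cos(st)\,ds=\frac{\sin Ft}{t\sqrt{\pi F}},\qquad\Phi(t)=\frac12+\int_0^tK^2.$$
Then $|K|\le\sqrt F$, the function $\Phi$ increases from $0$ to $1$, and $1-\Phi(\Delta)\le1/(\pi F\Delta)\le\varepsilon/2$.

For real $t$, the function $\zeta\mapsto\exp(\frac{\lambda t}\pi\arctan\zeta)$ is analytic in the unit disc. Its modulus there is at most $e^{\lambda|t|/4}$, because $|\operatorname{Re}\arctan\zeta|<\pi/4$. Its $j$th Taylor coefficient is a polynomial in $t$ of degree at most $j$, and is bounded by $e^{\lambda|t|/4}$ by Cauchy's estimate.

At $\zeta=i\tanh(\pi s/\lambda)$ this function equals $e^{ist}$, and $1-|\zeta|\ge e^{-2\pi F/\lambda}$ for $s\in[0,F]$. Truncate the series at degree $m$, take the real part and then the even part in $t$, and integrate over $s$. For some $m=2^{O(F/\lambda)}$ this gives an even polynomial $P$ of degree at most $m$ with
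$$|P(t)-K(t)|\le\frac{\varepsilon\lambda}{48\sqrt F}\,e^{\lambda|t|/4}.$$
Define $Q(t)=\frac12+\int_0^tP^2$. It is nondecreasing and satisfies $Q(t)+Q(-t)=1$. Since $|P^2-K^2|\le\frac{\varepsilon\lambda}{16}e^{\lambda|t|/2}$, we have $|Q-\Phi|\le\frac\varepsilon8e^{\lambda|t|/2}$.

It remains to choose $k$ so that $|Q-\Phi|\le\frac\varepsilon2N$ everywhere. Let $U$ be the least even integer above $C(m+\log(1/\varepsilon))$, for a large constant $C$, and let $k=2U$.

If $\lambda|t|\le U$, Taylor's theorem gives $N(t)\ge\frac12\cosh\lambda t\ge\frac14e^{\lambda|t|}$, which suffices. Now let $\lambda|t|=\theta U$ with $\theta>1$. We have $|Q|\le2e^{U/2}$ on $[-U/\lambda,U/\lambda]$, so Chebyshev's growth bound gives $|Q(t)|\le2e^{U/2}(2\theta)^{2m+1}$. On the other hand,
$$N(t)\ge\frac{(\theta U)^U}{U!}\ge\frac{\theta^Ue^U}{e\sqrt U}.$$
By the choice of $U$, $|Q(t)|+1\le\frac\varepsilon2N(t)$. ∎

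For the rest of this section, we rescale all lengths so that $\gamma+\rho=1$. We assume $\varepsilon\le1/10$ and prove (1) with $O(\varepsilon)$ in place of $\varepsilon$. Set
$$\Delta=\frac1{2L},\qquad r'=r+\Delta=\gamma-\Delta,\qquad\kappa=\varepsilon^2,\qquad\lambda=c_0\varepsilon^6,$$
where $c_0$ is a small absolute constant. Take $N,S,Q$ from Lemma 3.5, so that $k=2^{O(L/\varepsilon^7)}$. Since $N(t-r')\le e^\lambda N(t)\le2N(t)$, part (b) gives
$$\mathbb 1\{t>\gamma\}-2\varepsilon N(t)\le Q(t-r')\le1+2\varepsilon N(t).\tag{2}$$

### 3.2 Every point of the relaxation defines a certifiably robust classifier

We first approximate the dual ball by a polytope $\mathcal P$. If $q=\infty$, let $\mathcal P=[-1,1]^d$. Otherwise, use variables $w\in[-1,1]^d$ and $s\in[0,1]^d$. Require $\sum_is_i\le1$, and require each $(w_i,s_i)$ to lie above the tangent of $|\cdot|^q$ at every nonzero multiple of $\Delta/d$ in $[-1,1]$.

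Every $w$ with $\|w\|_q\le1$ extends to a point of $\mathcal P$. Conversely, rounding each $|w_i|$ down to the grid shows that $\|w\|_q\le1+\Delta$ on $\mathcal P$.

Let $\mathcal K$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2k+1$ in these variables such that:

- $\tilde{\mathbb E}1=1$, and every monomial has value in $[-1,1]$;
- $\tilde{\mathbb E}[\ell\,G^2]\ge0$ for every $G$ of degree at most $k$, where $\ell$ is $1$ or any defining constraint $\ell\ge0$ of $\mathcal P$.

We identify $\tilde{\mathbb E}$ with its vector of values on monomials. Then $\mathcal K$ is described by a semidefinite program of size $L(2d)^{O(k)}$, and it contains evaluation at every point of $\mathcal P$.

By Farkas' lemma, the second condition extends to every affine $\ell$ that is nonnegative on $\mathcal P$. Also, nonnegative univariate polynomials are sums of squares. So for every such polynomial $\sigma$ of degree at most $2k$ and all $z,v\in\mathbb R^d$,
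$$\tilde{\mathbb E}\,\sigma(\langle w,z\rangle)\ge0,\qquad\tilde{\mathbb E}\Big[\big((1+\Delta)\|v\|\pm\langle w,v\rangle\big)\,\sigma(\langle w,z\rangle)\Big]\ge0.\tag{3}$$

For $\tilde{\mathbb E}\in\mathcal K$, define
$$n(z)=\tilde{\mathbb E}N(\langle w,z\rangle),\qquad f(z)=\tilde{\mathbb E}S(\langle w,z\rangle),\qquad A(x,y)=\tilde{\mathbb E}Q(y\langle w,x\rangle-r'),$$
and let $W=\max\{n,|f|\}$ and $u=f/W\in[-1,1]$.

**Lemma 3.6.** *For every $\tilde{\mathbb E}\in\mathcal K$:*

*(i) $n\ge1$ and $A(x,y)\le1+2\varepsilon n(x)$.*

*(ii) The derivatives of $n$ and $f$ along any unit vector are at most $2\lambda n$ in absolute value. Hence $\log W$ is $2\lambda$-Lipschitz and $u$ is $4\lambda$-Lipschitz.*

*(iii) If $\|z-x\|\le r$, then $\tilde{\mathbb E}Q(y\langle w,z\rangle)\ge A(x,y)$.*

*Proof.* Part (i) follows from $N\ge1$, (2) and (3).

For (ii), let $\|v\|=1$ and $j=\langle w,v\rangle$. Apply (3) to the identity
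$$2(2\lambda N\mp jN')=(2\pm j)(\lambda N-N')+(2\mp j)(\lambda N+N'),$$
with $N$ and $N'$ evaluated at $\langle w,z\rangle$. This gives $|\tilde{\mathbb E}[jN']|\le2\lambda n$. The derivative of $f$ is $\lambda\tilde{\mathbb E}[jN]$, which (3) bounds directly. The Lipschitz bounds follow because $n\le W$ and $|u|\le1$.

For (iii), let $v=y(z-x)$. Differentiate $\tilde{\mathbb E}Q(\langle w,yx+\theta v\rangle-(1-\theta)r')$ in $\theta\in[0,1]$. The derivative is $\tilde{\mathbb E}[(r'+\langle w,v\rangle)Q'(\cdot)]$. It is nonnegative by (3), since $Q'\ge0$ and $r'\ge(1+\Delta)r$. ∎

For thresholds $a\in[\kappa,2\kappa]$ and $b\in[0,1]$, define
$$h_{a,b}(z)=\begin{cases}\operatorname{sign}u(z)&\text{if }|u(z)|>a,\\+1&\text{if }|u(z)|\le a\text{ and }\tilde{\mathbb E}Q(\langle w,z\rangle)>b,\\-1&\text{otherwise.}\end{cases}$$
Put $b_{1}=b$ and $b_{-1}=1-b$. Call $(x,y)$ *certified* if either $yu(x)>a+4\lambda$, or both $yu(x)\ge-a+4\lambda$ and $A(x,y)>b_y$. This can be checked efficiently. Finally, let $\omega(u)=[\,|u|/\kappa-1\,]_0^1$ and
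$$V(x,y)=\omega\,\mathbb 1\{y=\operatorname{sign}u\}+(1-\omega)\,[A(x,y)]_0^1,$$
where $u=u(x)$ and $\omega=\omega(u)$.

**Lemma 3.7.** *The classifier $h_{a,b}$ is robustly correct at radius $r$ on every certified example. For independent uniform $a$ and $b$, each $(x,y)$ is certified with probability at least $V(x,y)-\varepsilon$.*

*Proof.* Let $\|z-x\|\le r\le1$, so that $yu(z)\ge yu(x)-4\lambda$. The first certificate gives $yu(z)>a$. The second gives $yu(z)\ge-a$, so the first rule cannot output $-y$. It also gives $\tilde{\mathbb E}Q(y\langle w,z\rangle)>b_y$ by Lemma 3.6(iii). Since $Q(-t)=1-Q(t)$, we get $h_{a,b}(z)=y$ in both cases.

We have $\Pr[a<|u(x)|]=\omega$. Except with probability $8\lambda/\kappa\le\varepsilon$, the threshold $a$ differs from $|u(x)|$ by more than $4\lambda$. On that event, if $a<|u(x)|$ then the first certificate holds when $y=\operatorname{sign}u(x)$. If $a>|u(x)|$, the second holds with probability $[A(x,y)]_0^1$ over $b$. ∎

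### 3.3 A single example yields an improving direction

Let $\beta=1-2\eta$ and assume $\beta\ge\varepsilon$. Define
$$\Psi_y(u)=\omega(u)\,\frac{y-\beta\operatorname{sign}u}{2|u|}+y\left(\frac{2(1-\omega(u))}\beta+\varepsilon\right),$$
where the first term is $0$ for $|u|\le\kappa$. This function is bounded by $O(\varepsilon^{-2})$ and is $O(\varepsilon^{-4})$-Lipschitz.

Given $\tilde{\mathbb E}$ and an example $(x,y)$, evaluate $n,W,u,\omega$ at $x$ and form the following polynomial in $w$:
$$g(w)=\frac{\Psi_y(u)}W\,S(\langle w,x\rangle)+\frac{1-\omega}n\Big(Q(y\langle w,x\rangle-r')-N(\langle w,x\rangle)\Big).\tag{4}$$
Its coefficient vector is our ascent direction. When $M^*$ is evaluation at $w^*$, the inner product in Lemma 3.4 is $\Gamma(x,y)=g(w^*)-\tilde{\mathbb E}g$.

**Lemma 3.8.** *Let $\nu$ be a $\rho$-cluster such that $|\langle w^*,x_\nu\rangle|\le\gamma+\rho$ or $\mathrm R_\gamma(h_{w^*};\nu)\le\eta$. Then for every $\tilde{\mathbb E}\in\mathcal K$,*
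$$\mathbb E_\nu\Gamma\ge1-\max\{\eta,\mathrm R_\gamma(h_{w^*};\nu)\}-\mathbb E_\nu V-11\varepsilon.$$

*Proof.* A star denotes a quantity computed from evaluation at $w^*$ in place of $\tilde{\mathbb E}$. Let $I=\mathbb 1\{y\langle w^*,x\rangle>\gamma\}$. By (4),
$$\Gamma=\frac{\Psi_y(u)f^*}W-\Psi_y(u)\,u+(1-\omega)\frac{A^*-A-n^*+n}n.$$

**A pointwise bound.** If $\omega<1$, then $|u|<2\kappa$ and $W=n$. If $u\neq 0$, then $\frac12(y\operatorname{sign}u-\beta)=\mathbb 1\{y=\operatorname{sign}u\}-(1-\eta)$. Since $4\kappa/\beta\le4\varepsilon$,
$$-\Psi_y(u)\,u\ge\omega\big(1-\eta-\mathbb 1\{y=\operatorname{sign}u\}\big)-5\varepsilon.$$
Next, (2) gives $A^*\ge I-2\varepsilon n^*$, Lemma 3.6(i) gives $A\le[A]_0^1+2\varepsilon n$, and Lemma 3.5(a) gives $n^*\le1+|f^*|$. Therefore
$$\frac{A^*-A-n^*+n}n\ge\frac{I-[A]_0^1}n+1-\frac1n-4\varepsilon-\frac{2|f^*|}n\ge I-[A]_0^1-4\varepsilon-\frac{2|f^*|}n,$$
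where the last step uses $I-[A]_0^1\le1$ and $n\ge1$. Adding these bounds,
$$\Gamma\ge\omega(1-\eta)+(1-\omega)I-V-9\varepsilon+H,\tag{5}$$
where
$$H(x,y)=\frac{\Psi_y(u)f^*-2(1-\omega)|f^*|}W.$$

**Averaging over the cluster.** A subscript $0$ denotes a value at the center $x_\nu$. On the cluster, $|\omega-\omega_0|\le4\lambda/\kappa\le\varepsilon$. Since $\mathbb E_\nu I=1-\mathrm R_\gamma(h_{w^*};\nu)$,
$$\mathbb E_\nu[\omega(1-\eta)+(1-\omega)I]\ge1-\max\{\eta,\mathrm R_\gamma(h_{w^*};\nu)\}-\varepsilon.$$
By (5), it remains to show that $\mathbb E_\nu H\ge-\varepsilon$.

**Case $|\langle w^*,x_\nu\rangle|\le\gamma+\rho$.** Here $|\langle w^*,x\rangle|\le2$ on the cluster. Hence $|f^*|\le\sinh2\lambda$ and $|H|=O(\lambda\varepsilon^{-2})\le\varepsilon$, whatever the labels are.

**Case $|\langle w^*,x_\nu\rangle|>\gamma+\rho$.** Apply Lemma 3.6(ii) both to $\tilde{\mathbb E}$ and to evaluation at $w^*$, and use $W^*\le1+|f^*|$. On the cluster,
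$$W/W_0=1+O(\lambda),\qquad|u-u_0|\le4\lambda,\qquad|f^*-f_0^*|=O(\lambda)(1+|f_0^*|).$$
The bounds on $\Psi_y$ then give, for small enough $c_0$,
$$|H(x,y)-H(x_\nu,y)|\le O(\lambda\varepsilon^{-4})\frac{1+|f_0^*|}{W_0}\le\varepsilon^2\,\frac{1+|f_0^*|}{W_0}.\tag{6}$$
Let $y_0=\operatorname{sign}\langle w^*,x_\nu\rangle=\operatorname{sign}f_0^*$. The target predicts $y_0$ on the whole cluster and has risk at most $\eta$ there, so $\mathbb E_\nu[y_0y]\ge\beta$. The first term of $y_0\Psi_y(u_0)$ therefore has nonnegative mean, and
$$\mathbb E_\nu[y_0\Psi_y(u_0)]\ge2(1-\omega_0)+\varepsilon\beta\ge2(1-\omega_0)+\varepsilon^2.$$
It follows that $\mathbb E_\nu H(x_\nu,y)\ge\varepsilon^2|f_0^*|/W_0$. This cancels the unbounded part of the error in (6), and leaves $\mathbb E_\nu H\ge-\varepsilon^2/W_0\ge-\varepsilon$. ∎

We can now assemble the algorithm.

*Proof of Theorem 3.1.* The first guarantee follows from (1) by taking $w^*$ and $\Pi$ nearly optimal in Definition 2.1.

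To prove (1), suppose first that $\eta\le1/2-\varepsilon$ is known. Run Lemma 3.4 on $\mathcal K$ with the direction (4). The polynomials $N,S,Q$ are $O(1)$ on $[-1,1]$, so their coefficients are $2^{O(k)}$. Also $W\ge n\ge1$, and the rescaled examples have norm at most $1/\gamma$, where $\gamma$ is the original radius. We may therefore take $B=(2d/\gamma)^{O(k)}$. Each projection onto $\mathcal K$ is a semidefinite program.

With high probability some iterate has $\mathbb E_{\mathcal D}\Gamma\le\varepsilon$. Average Lemma 3.8 over $\Pi$ and apply Lemma 3.7. For this iterate and random $(a,b)$, the expected mass of uncertified examples is at most
$$\mathbb E_{\nu\sim\Pi}\max\{\eta,\mathrm R_\gamma(h_{w^*};\nu)\}+13\varepsilon.$$
By Markov's inequality, a random pair $(a,b)$ exceeds this expected mass by at most $\varepsilon$ with probability $\Omega(\varepsilon)$. Draw $O(\log(1/\delta)/\varepsilon)$ pairs for each iterate. Estimate the uncertified mass of every resulting classifier to within $\varepsilon$ on fresh examples, and return the best one. By Lemma 3.7, the uncertified mass bounds $\mathrm R_r$.

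When $\eta$ is unknown, pool the candidates obtained for all multiples of $\varepsilon$ in $[0,1/2-\varepsilon]$. Add the two constant classifiers, each certified on the examples it labels correctly. Rounding $\eta$ up to the grid costs at most $\varepsilon$. If $\eta>1/2-2\varepsilon$, the better constant classifier suffices, since its robust risk is at most $1/2$. Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. ∎

## 4 Statistical Query Lower Bounds

A statistical query (SQ) of tolerance $\tau$ returns the mean of a function $\phi:\mathcal X\times\mathcal Y\to[-1,1]$ to within $\tau$. We require learners to succeed with probability $2/3$.

Our first result shows that Theorem 3.1 needs both a bound on $\rho/\gamma$ and some loss in the radius.

**Theorem 4.1.** *Let $p=\infty$. For every $\eta\in(0,1/2)$ and $C\ge1$ there is a constant $\Lambda$ such that the following holds for all large $d$. Let $0\le r\le\gamma\le1/2$ and $\Lambda(\gamma-r)<\rho\le1/2$. Any SQ learner that attains $\mathrm R_r\le0.49$ whenever $\mathrm{OPT}_{\gamma,\rho}\le\eta$ needs $d^C$ queries or tolerance below $d^{-C}$.*

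Our second result shows that the exponent must depend on $\varepsilon$. This happens already in the model of [MGDS20], once the training points can be moved slightly.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds. Fix $p\in[1,\infty]$, $\eta\in(0,1/2)$, $\alpha\in(0,1)$, an integer $k\ge1$, and*
$$0<\varepsilon\le\eta(1-2\eta)^2\Big(\frac\alpha{Ck}\Big)^k.$$
*For all large $d$ there is $\gamma\ge d^{-4}$ with this property. In the setting of Corollary 3.2, with random classification noise and $\rho=\alpha\gamma$, any SQ learner that attains $\mathrm R_0\le\eta+\varepsilon$ needs $2^{\Omega(\sqrt d)}$ queries or tolerance below $d^{-k/8}$.*

Both proofs use the standard correlation argument (see [FGRVX17]).

**Lemma 4.3.** *Let $g_i=d\mathcal D_i/d\mathcal D_0-1$ for $i=1,\dots,M$. Suppose that $\|g_i\|^2\le\chi$ and $|\langle g_i,g_j\rangle|\le\tau^2/2$ for $i\ne j$, in $L^2(\mathcal D_0)$. Answer $T$ adaptive queries by their means under $\mathcal D_0$. For uniform $i$, all answers are $\tau$-accurate for $\mathcal D_i$ except with probability $2\chi T/(\tau^2M)$.*

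*Proof.* Suppose one answer is inaccurate for $m$ indices. With suitable signs, Cauchy–Schwarz gives $(m\tau)^2\le\|\sum\pm g_i\|^2\le m\chi+m^2\tau^2/2$. So $m\le2\chi/\tau^2$. Take a union bound over the queries. ∎

### 4.1 Noise above the scale of the perturbations is hard

We combine low-degree approximation of parity [ABFR94], as used for agnostic hardness in [Dan16], with an erasable copy of the label [BPR18].

*Proof of Theorem 4.1.* Take an odd $m$ so large that $J=\sqrt{2m/\eta}$ satisfies $m/J>4C$, and let $D=\lfloor J\rfloor$. Let $n$ be maximal with $2(n+1)^D\le d$. For $\xi\in\{\pm1\}^n$, let $\varphi(\xi)\in\{\pm1\}^d$ list all multilinear monomials of degree at most $D$ and their negations, with repetitions as needed.

For $I\subseteq[n]$ of size $m$, draw $\xi$ uniformly and let $y$ be $\prod_{i\in I}\xi_i$, flipped with probability $\eta/2$. Set
$$x=ry\,(1,\dots,1)+\rho\,\varphi(\xi).$$
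The parity is a function of $\Sigma=\sum_{i\in I}\xi_i$. By interpolation, a polynomial of degree at most $D$ in $\Sigma$ equals the parity whenever $|\Sigma|\le J$. Write this polynomial as $\Lambda\langle w^*,\varphi(\xi)\rangle$ with $w^*\ge0$ and $\|w^*\|_1=1$. The constant $\Lambda$ depends only on $m$ and $\eta$.

If $|\Sigma|\le J$ and the label is not flipped, then $y\langle w^*,x\rangle=r+\rho/\Lambda>\gamma$. By Chebyshev's inequality, this event fails with probability at most $\eta$. Since $m$ is odd, the symmetry $(\xi,y)\mapsto(-\xi,-y)$ gives the same bound conditionally on $y$. Conditioning on $y$ yields two $\rho$-clusters, so $\mathrm{OPT}_{\gamma,\rho}\le\eta$.

Apply Lemma 4.3 to the laws of $(\xi,y)$, with $\mathcal D_0$ uniform. The functions $g_I$ are orthogonal, $\chi=1$, and $M=\binom nm\ge d^{4C}$ for large $d$. Take $\tau=d^{-C}$. After the learner outputs $h$, append the query $\mathbb 1\{h(\rho\varphi(\xi))\ne y\}$, whose mean under $\mathcal D_0$ is at least $1/2$.

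If the learner makes fewer than $d^C$ queries, all answers are accurate with probability $1-o(1)$. The adversary can move $x$ to $\rho\varphi(\xi)$, so in that case $\mathrm R_r(h)\ge1/2-\tau>0.49$. ∎

### 4.2 Small training perturbations rule out a fully polynomial learner

We use the hidden-direction method and the Legendre correction of [DKS17].

*Proof of Theorem 4.2.* **Moment matching.** Let $R=10k$ and $T=18R/\alpha$. Let $G$ be the standard Gaussian measure, and let $U$ be uniform on $[T,T+1]$. For $0\le a\le(10(k+1)^2(4T)^k)^{-1}$, let $c_a$ be the polynomial of degree at most $k$ such that
$$\int_{-1}^1c_a(s)P(s)\,ds=\int_{|s|>R}P\,dG-a\int P\,dU\qquad\text{whenever }\deg P\le k.$$
The Legendre polynomials $P_j$ satisfy $|P_j|\le1$ on $[-1,1]$ and $|P_j(s)|\le(2|s|)^j$ outside it. For $P=P_j$ with $j\le k$, each term on the right is at most $1/(10(k+1)^2)$ in absolute value. Expanding $c_a$ in the Legendre basis gives $|c_a|\le1/10$ on $[-1,1]$, which is below the Gaussian density there.

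Hence $G|_{[-R,R]}+c_a\mathbb 1_{[-1,1]}\,ds$ equals $(1-a)B_a$ for a distribution $B_a$ on $[-R,R]$. The mixture $A_a=(1-a)B_a+aU$ matches the first $k$ moments of $G$. Its $\chi^2$-divergence from $G$ is at most some $\chi$ that depends only on $k$ and $\alpha$.

**The instance.** Put $\beta=1-2\eta$ and
$$\varepsilon'=\frac{4\varepsilon}{\beta^2},\qquad\pi=\eta+\beta\varepsilon',\qquad a_+=\frac{(1-\eta)\varepsilon'}\pi,\qquad a_-=\frac{\eta\varepsilon'}{1-\pi}.$$
For large $C$, we have $\varepsilon'\le1/2$ and both $a_\pm$ lie in the range above.

Let $n=d-1$ and $v\in\{\pm n^{-1/2}\}^n$. Draw $s\sim(1-\varepsilon')B_{a_-}+\varepsilon'U$. Draw a standard Gaussian $\xi$ on $v^\perp$, conditioned on $\|\xi\|_2\le d$. Set $x=d^{-3}(d^2,\,sv+\xi)$, which lies in $\mathcal X$ for large $d$. The label is $\operatorname{sign}(s-T/2)$, flipped with probability $\eta$.

The target has direction $(-T/(2d^2),v)$, whose $\ell_q$ norm is at most $2\|v\|_q=2/\|v\|_p$. Since $|s-T/2|\ge T/4$, its margin exceeds $\gamma=T\|v\|_p/(9d^3)$. This value does not depend on $v$ and is at least $d^{-4}$.

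Whenever $y=1$ and $s\in[-R,R]$, the adversary redraws $s$ from $B_{a_+}$. This moves $x$ by at most $2R\|v\|_p/d^3=\alpha\gamma$. In the observed distribution, $\Pr[y=1]=\pi$, and $s$ has law $A_{a_\pm}$ given $y=\pm1$.

**Indistinguishability.** Dropping the conditioning on $\xi$ changes the mean of any query by $e^{-\Omega(d)}$, where queries are extended by $0$ outside $\mathcal X$. Let $\mathcal D_0$ be the distribution in which $sv+\xi$ is replaced by a standard Gaussian vector, and $y$ is independent of it with $\Pr[y=1]=\pi$. By moment matching, Hermite expansion gives $|\langle g_v,g_{v'}\rangle|\le\chi|\langle v,v'\rangle|^{k+1}$.

By Hoeffding's inequality there are $2^{\Omega(\sqrt d)}$ choices of $v$ with pairwise inner products at most $n^{-1/4}$ in absolute value. So Lemma 4.3 applies with $\tau=\frac12d^{-k/8}$ for large $d$.

We may assume that the learner's output $h$ takes values in $\{\pm1\}$. Append the query $\mathbb 1\{h(x)=1\}(\mathbb 1\{y=1\}-\pi)$, which has mean $0$ under $\mathcal D_0$. If $h$ has clean risk at most $\eta+\varepsilon$, it disagrees with the target on clean mass at most $\varepsilon/\beta$. The moved examples contribute nonnegatively to the query, so its mean under the observed distribution is at least
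$$\varepsilon'\big((1-\pi)(1-\eta)-\pi\eta\big)-\frac\varepsilon\beta=\beta\varepsilon'(1-\varepsilon')-\frac\varepsilon\beta\ge\varepsilon.$$
For large $d$ this exceeds $d^{-k/8}$. Thus the learner fails whenever all answers are accurate, and Lemma 4.3 completes the proof. ∎

## 5 Conclusion

Efficient robust learning of halfspaces does not need a pointwise bound on the noise. A bound on average at the scale of the perturbations is enough, and for $\ell_\infty$ perturbations no larger order of scale is enough for statistical query algorithms.

The right exponent remains open. For fixed $L$, ours is $2^{\mathsf{poly}(1/\varepsilon)}$, while Theorem 4.2 gives $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. We also do not know whether Theorem 4.1 holds for $p=2$, or whether Theorem 3.1 extends to norms given only by a separation oracle.

## References

[ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

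[BCM19] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.

[BK25] P. Bizeul, B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. Preprint, 2025.

[BL12] Y. Bilu, N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 2012.

[BPR18] S. Bubeck, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. arXiv:1805.10204.

[CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS 2020.

[CKST24] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS 2024; arXiv:2501.09851.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.

[DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.

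[DKM19] I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.

[DKM20] I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DZ24] I. Diakonikolas, N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. NeurIPS 2024.

[FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[Fra25] N. Frank. Adversarial surrogate risk bounds for binary classification. Preprint, 2025.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

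[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[Las01] J. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.

[LMV26] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852.

[Lub07] D. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, 2007.

[LV25] J. Lange, A. Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708.

[MGDS20] O. Montasser, S. Goel, I. Diakonikolas, N. Srebro. Efficiently learning adversarially robust halfspaces with noise. arXiv:2005.07652.

[NT22] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT 2022.

[PJ20] M. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML 2020.

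[SSS11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[TFYHC21] L. Tao, L. Feng, J. Yi, S.-J. Huang, S. Chen. Better safe than sorry: preventing delusive adversaries with adversarial training. NeurIPS 2021.

[ZFG21] D. Zou, S. Frei, Q. Gu. Provable robustness of adversarial training for learning halfspaces with noise. arXiv:2104.09437.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## Appendix: A Fully Polynomial Approach for Small Noise Scales

When $\rho$ is much smaller than $\gamma$, a Lipschitz version of the update in [CKST24] suffices. By Theorem 4.2, a fully polynomial SQ learner cannot make the excess risk smaller than a fixed power of $\rho/\gamma$.

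**Theorem A.1.** *Let $\|\cdot\|$ be any norm between $\|\cdot\|_\infty$ and $\|\cdot\|_1$ whose unit ball has an efficient separation oracle. Suppose that $r<\gamma$, and that $\mathrm{OPT}_{\gamma,\rho}<\eta<1/2$ for a known $\eta$. Put $\beta=1-2\eta$. In time $\mathsf{poly}(d,\frac1\varepsilon,\frac1\beta,\frac1{\gamma-r},\log\frac1\delta)$ one can find, with probability at least $1-\delta$, a halfspace or constant classifier with*
$$\mathrm R_r\le\eta+\frac{40\rho}{\beta(\gamma-r)}+\varepsilon.$$

*Proof.* Let $\Delta=\beta(\gamma-r)/8$ and $\kappa=\rho/\Delta$, so the claimed bound is $\eta+5\kappa+\varepsilon$. If $\kappa>\beta/6$, a constant classifier attains it. Otherwise, put $r_1=r+\rho$ and
$$W(t)=\max\{|t|-r_1,\Delta\},\qquad u(t)=\frac{\operatorname{sign}(t)(|t|-r_1)_+}{W(t)},\qquad c(t,y)=\frac{y-(\beta-3\kappa)u(t)}{W(t)}.$$
Apply Lemma 3.4 on the dual unit ball, which also has an efficient separation oracle [GLS88], with $g=c(\langle w,x\rangle,y)\,x$.

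Fix a cluster $\nu$ on which $w^*$ has robust risk at most $\eta$. By symmetry, assume that $\langle w^*,x_\nu\rangle>\gamma-\rho\ge r_1+\Delta$ and $\mu=\mathbb E_\nu y\ge\beta$. Write $t_0=\langle w,x_\nu\rangle$, $e=\langle w^*-w,x_\nu\rangle$, and $\mathrm{err}=\Pr_\nu[y\langle w,x\rangle\le r]$.

We have $|c|\le2/\Delta$, and $|c(t,y)-c(t_0,y)|\le3\kappa/W(t_0)$ whenever $|t-t_0|\le\rho$. Hence $\mathbb E_\nu\langle g,w^*-w\rangle\ge J-4\kappa$, where
$$J=\frac{\big(\mu-(\beta-3\kappa)u(t_0)\big)e-3\kappa|e|}{W(t_0)}.$$
We claim that $J\ge2(\mathrm{err}-\eta)-6\kappa$.

- **Case $t_0>r_1$.** Here $2(\mathrm{err}-\eta)=\beta-\mu\le0$. If $e\ge0$, then $J\ge0$. If $e<0$, then $u(t_0)=1$ and $|e|\le W(t_0)$, so $J\ge\beta-\mu-6\kappa$.
- **Case $-r_1-\Delta\le t_0\le r_1$.** Here $W(t_0)=\Delta$, $u(t_0)\le0$ and $e\ge(\gamma-r)/2$. So $J\ge\frac\beta2\cdot\frac{\gamma-r}{2\Delta}=2$.
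- **Case $t_0<-r_1-\Delta$.** Here $u(t_0)=-1$ and $e\ge W(t_0)$. So $J\ge\mu+\beta-6\kappa=2(\mathrm{err}-\eta)-6\kappa$.

Averaging over clusters, Lemma 3.4 yields an iterate with $\Pr_{\mathcal D}[y\langle w,x\rangle\le r]\le\eta+5\kappa+\varepsilon/2$. This probability bounds $\mathrm R_r(h_w;\mathcal D)$. Selecting the best iterate on fresh examples costs at most another $\varepsilon/2$. ∎
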